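# The Exact Regret Curve of Bandits with Many Plays, and the Reward Bias Behind It

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-biased maximum likelihood estimation (RBMLE) explores by adding $\alpha(t)/(2n)$ to the empirical mean of an arm pulled $n$ times. We determine the optimal regret, and the bias behind it, for bandits in which $m$ of $N$ arms are played per round, with $N^\beta\le m\le N^{1-\beta}$. For gap $\Delta$ and horizon $T$, let

$$\Psi(\Delta,T)=\frac{2\sigma^2N}{\Delta}\log\Big(1+\frac{m\Delta^2T}{2\sigma^2N}\Big).$$

One policy, which knows neither $\Delta$ nor $T$, has regret at most $(1+\varepsilon)\sup_{\Delta'\ge\Delta}\Psi(\Delta',T)$ on every $\sigma$-sub-Gaussian instance when $N$ is large. The bound has no additive term. It holds for all gaps, and for all horizons from $N^{1+\beta}/m$ to a stretched exponential in $N$. We prove matching lower bounds along the curve, so one sharp formula joins the minimax regime to the Lai–Robbins regime. We also show that reward biasing is necessary. On two-level instances at the critical scale, every optimal policy must leave the suboptimal arms with equal RBMLE indices, for the bias $\alpha(t)\sim\Psi(\Delta,t)/N$.

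## 1. Introduction

A controller that fits an unknown system by maximum likelihood, and then treats the fit as true, can settle on a poor policy. Its limiting estimates undervalue the best achievable reward. Kumar and Becker (1982) corrected this by tilting the likelihood, with a weight $\alpha(t)$, toward parameters whose optimal reward is large.

Liu et al. (2020) developed this method for stochastic bandits. With Gaussian rewards it ranks the arms by

$$p_i(t)+\frac{\alpha(t)}{2N_i(t)},\tag{1}$$

where $p_i(t)$ is the empirical mean of arm $i$ and $N_i(t)$ is its number of pulls. They proved logarithmic regret for $\alpha(t)=C_\alpha\log t$ with $C_\alpha\ge256\sigma^2/\Delta$, and they gave a scheme that estimates the gap $\Delta$.

In their experiments RBMLE outperformed KL-UCB and Thompson sampling, although both are asymptotically optimal. Neither an order-optimal bound nor a limit as $T\to\infty$ can settle such a comparison. This raises three questions.

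1. What is the smallest regret, constant included, at a given gap and a finite horizon?
2. Which bias corresponds to it, and how much is lost by not knowing the gap?
3. Is the form of the index (1) essential, or is it one option among many?

We answer them for the multiple-play model of Anantharam et al. (1987), when the numbers of arms and plays are both large. Our contributions are as follows.

1. We prove a Lai–Robbins theorem that is uniform in the gap and the horizon. A single policy attains the optimal worst-case regret for every gap, up to a factor $1+\varepsilon$ (Theorem 1).
2. We show that knowing the gap and the horizon is worth nothing to first order while $T\le2\sigma^2N/\Delta^2$. Beyond that point, no uniformly order-optimal policy can improve on the curve.
3. We give a rule for tuning the bias: pay a new installment when the reward lost on undiscovered good arms equals the cost of the last installment.
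4. We show that optimality at the critical scale forces the index (1), with a logarithmic bias and $C_\alpha=2\sigma^2/\Delta$ (Theorem 2).

## 2. Problem Setup

There are $N$ arms with means $1\ge\theta_1\ge\dots\ge\theta_N\ge0$. The policy does not know this ordering. In round $t$ it chooses a set $A_t$ of $m$ arms and observes a reward from each. Rewards are independent across arms and rounds, and those of arm $i$ follow a fixed $\sigma$-sub-Gaussian law.

Arms $1,\dots,m$ are *optimal*, and the others are *suboptimal*. The gap is $\Delta=\theta_m-\theta_{m+1}\ge0$, and the regret is

$$\mathcal R(T)=T\sum_{i\le m}\theta_i-\mathbb E\sum_{t\le T}\sum_{i\in A_t}\theta_i .$$

We fix $\sigma>0$ and $\beta\in(0,1/2)$, and assume $N^\beta\le m\le N^{1-\beta}$ throughout. Define

$$\lambda=\frac{m\Delta^2T}{2\sigma^2N},\qquad \Psi(\Delta,T)=\frac{2\sigma^2N}{\Delta}\log(1+\lambda),\qquad \bar\Psi(\Delta,T)=\sup_{\Delta'\ge\Delta}\Psi(\Delta',T).$$

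We have $\Psi=\sigma\sqrt{2mNT}\,\log(1+\lambda)/\sqrt\lambda$, which is unimodal in $\lambda$ with its peak at $\lambda_*\approx3.92$. Hence $\bar\Psi=\Psi$ for $\lambda\ge\lambda_*$, and $\bar\Psi\approx1.138\,\sigma\sqrt{mNT}$ for $\lambda\le\lambda_*$.

In the algorithms, propositions and proofs we rescale so that $\sigma=1$. Constants in $O(\cdot)$ depend only on the original $\sigma$, and $N$ is sufficiently large. We fix a small $\varepsilon>0$ and put

$$L=2N^\gamma,\qquad \rho(n)=3\sqrt{L/n},$$

where $\gamma>0$ is chosen in Section 3.4. All proofs are in the appendices.

## 3. The Balanced RBMLE Policy and its Extension to All Gaps

### 3.1 Properties of the RBMLE Index

Let $S_n$ be the sum of the first $n$ rewards of an arm with mean $\theta$. For a fixed bias $\alpha$, its index is $I(n)=(S_n+\alpha/2)/n$, with $I(0)=\infty$. Suppose that the arm is pulled for as long as its index is at least a *price* $c$.

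**Lemma 1.** *(i) If $I(n-1)\ge c$, then*

$$n(c-\theta)\le\alpha/2+(c-\theta)+\big(S_{n-1}-(n-1)\theta\big).$$

*(ii) $\mathbb P\big(I(n)\ge c\text{ for all }n\big)\ge1-e^{-\alpha(\theta-c)_+}$.*

Thus testing an arm costs at most about $\alpha/2$ relative to the price, whatever its mean. A good arm is discovered at a rate proportional to its surplus over the price.

### 3.2 Balancing the Bias

Algorithm 1 pays the bias in small installments, one per epoch. Its first two steps estimate how much surplus there is to discover.

**Algorithm 1 (Balanced RBMLE).** The inputs are a design horizon $\tau$ and an integer accuracy $w$. Put

$$s=\sqrt{\frac{N}{m\tau}},\quad h=w^5s,\quad \zeta=w^{-100},\quad \eta=\zeta s,\quad n_1=\lceil 9L/\eta^2\rceil,\quad \alpha=\frac{2}{w^{7}s}.$$

*Step 1: localization.*

- Pull each arm once. Then play the $m$ arms with the largest upper bounds $p_i+\rho(N_i)$.
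- Stop when the set $A_0$ about to be played satisfies $\sum_{i\in A_0}(2\rho_i-h)_+\le ms/w$, where $\rho_i=\rho(N_i)$ at that moment. Let $z$ be the smallest upper bound in $A_0$.
- Play $A_0$ for $n_1$ rounds. *Lock* $i\in A_0$ if $\rho_i>h$, or if its average over these rounds is at least $z+\eta$.

Locked arms are played in every later round and take no part in Steps 2 and 3. The other $k_1$ arms of $A_0$ are *reserves*. They fill any slot that would otherwise be empty, and the rewards of such pulls are ignored. From now on, subtract $z-3h$ from all rewards.

*Step 2: pilot.* Each arm has a *score* $Z_i$, defined by a separate sequence of its rewards. The score is the average of the first $n_1$ entries. The exception is that $Z_i=-\infty$ if, for some $n\le n_1$, the first $n$ entries average below $-\rho(n)$. Arms are ranked by score, with ties broken by label.

- Put each arm in the pilot independently with probability $\zeta^4$. Pull each pilot arm until its score is determined.
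- Call arm $i$ a *target* if at most $\zeta^4(k_1-\zeta^2m)$ pilot arms rank at or above it. This can be decided once $Z_i$ is known.

*Step 3: epochs $j=1,2,\dots$* Let $F_j$ be the set of accepted targets, with $F_1=\emptyset$. These arms are played throughout the epoch, which leaves $k_j=k_1-|F_j|$ free slots. All other arms start with fresh statistics, and the price starts at $c=5h$.

- An arm with $n<n_1$ pulls in the epoch is *active* if its RBMLE index $I(n)$ is at least $c$.
- An arm that reaches $n_1$ pulls is a *survivor*. It stays active for exactly $n_1$ more pulls, which reveal its score. Pulls not needed for this purpose are ignored.
- In each round the free slots go to active arms, as far as possible. If no arm is active after the round and $c>0$, the next round uses price $c-\eta$.
- The epoch ends after its $n$th round if, at that round's price $c$,

$$n\,\hat X_j(c)\ge\frac{N\alpha}{2},\qquad\text{where}\quad \hat X_j(c)=\zeta^{-4}\!\!\sum_{\text{pilot targets }i}\!\!(Z_i-c)_+-\sum_{i\in F_j}(Z_i-c)_+ .\tag{2}$$

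- All scored survivors that are targets are then accepted, as long as slots remain.

**Remark 1.** The quantity $\hat X_j(c)$ estimates the surplus of the undiscovered targets. Rule (2) equates the surplus forgone during the epoch with the cost $N\alpha/2$ of testing. Each epoch therefore costs at most about $N\alpha$.

### 3.3 Large Gaps

When $\lambda$ is very large, too few good arms remain undiscovered for a pilot to count them, and we use confidence bounds instead. The difficulty is that an exploratory pull may displace an arm far better than $\theta_m$. To control this cost, we divide the slots into tiers.

**Algorithm 2 (Tiered indices).** Put $B=L^{100/\varepsilon^2}$, $\phi=(1+4\varepsilon)\log B$ and $m_j=\lfloor mB^{-j}\rfloor$. Let $J$ be the largest $j$ with $m_j\ge B^4$.

Each tier $j=0,\dots,J$ keeps its own mean $p$ and count $n$ for each arm. An arm that it has never pulled has index $\infty$. In round $t$ the tiers choose in order, among the arms not yet chosen.

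- Tier $j<J$ takes the $m_j-m_{j+1}$ arms with the largest $p+\sqrt{2\phi/n}$.
- Tier $J$ takes the $m_J$ arms with the largest $p+\sqrt{2f(t,n)/n}$, where $f(t,n)=10\phi+(1+\varepsilon)\log_+\frac{t}{Nn}$.

The algorithm also records $Q(t)$, the sum of $(n+1)^{-1/2}$ over all its pulls so far. Here $n$ is the tier's count before the pull.

### 3.4 Adaptive Scheme

**Algorithm 3.** Let $C_\varepsilon\ge400/\varepsilon^2$ be the constant of Proposition 2 below. Draw $U$ uniformly from $[0,1]$ and $V$ uniformly from $\{1,\dots,\lceil\varepsilon^{-2}\rceil\}$. Put

$$\log M=\varepsilon^{-2V}C_\varepsilon\log L,\qquad w=\lceil M^3\rceil,\qquad \tau_k=\lceil N^{1+\beta/2}M^{k+U}/m\rceil\quad(k\ge0).$$

Block $k$ consists of the rounds $\tau_{k-1}<t\le\tau_k$, with $\tau_{-1}=0$. In block $k$:

1. Resume a single copy of Algorithm 2, on its own clock, and run it while $Q\le\sqrt{mN\tau_k}/M^2$.
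2. If this condition fails, run a fresh copy of Algorithm 1 with inputs $(\tau_k,w)$ until the block ends.

We choose $\gamma=\gamma(\varepsilon,\beta)$ so small that $w^{2000}\le N^{\beta/2}$ for every value of $V$.

## 4. Regret Analysis

### 4.1 The Exact Regret Curve

**Theorem 1.** *For every $\varepsilon>0$ and $K\ge1$ there are $\gamma>0$ and $N_0$ such that the following hold for $N\ge N_0$.*

*(i) There is a randomized policy, depending only on $N,m,\sigma,\beta,\varepsilon$, that satisfies*

$$\mathcal R(T)\le(1+\varepsilon)\,\bar\Psi(\Delta,T)$$

*on every instance and at every horizon $N^{1+\beta}/m\le T\le\exp(N^\gamma)$.*

*(ii) Let $0<\Delta\le1$ and $\lambda\le m$. Every policy, even one designed for this $\Delta$ and $T$, has $\mathcal R(T)\ge(1-\varepsilon)\Psi(\Delta,T)$ on some Gaussian instance with gap $\Delta$.*

*(iii) Let $0<\Delta\le1/2$ and $\lambda>m$. The conclusion of (ii) holds for every policy whose regret at time $T$ is at most $K\bar\Psi(\Delta',T)$ on all Gaussian instances, where $\Delta'$ is the gap of the instance.*

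Parts (i) and (ii) identify $\bar\Psi$ as the minimax regret over instances with gap at least $\Delta$, whenever $\lambda\le m$. The hypothesis in (iii) plays the role of consistency in the Lai–Robbins bound. Table 1 shows the three regimes that the formula covers.

**Table 1.** The optimal regret in each regime.

| Regime | Optimal regret | Published results known to us |
|---|---|---|
| $\lambda\le\lambda_*$ | $1.138\,\sigma\sqrt{mNT}$ | Order of magnitude |
| $\lambda_*\le\lambda\le N^{O(1)}$ | $(2\sigma^2N/\Delta)\log(1+\lambda)$ | No sharp constant |
| $\log\lambda\gg\log N$ | $(2\sigma^2N/\Delta)\log(\Delta^2T)$ | Sharp for a fixed instance as $T\to\infty$ |

Part (i) is proved for Algorithm 3, from the following two results.

**Proposition 1.** *Let $w\ge L$, $\tau\le e^L$ and $\min\{m,\,N/m,\,m\tau/N\}\ge w^{2000}$. On every instance and for every $t\le\tau$, Algorithm 1 satisfies*

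$$\mathcal R(t)\le\bar\Psi(\Delta,t)+O\big(\sqrt{mN\tau}/w\big).$$

**Proposition 2.** *Let $T\le e^L$ and $\min\{m,N/m\}\ge B^5$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $\sigma$, such that Algorithm 2 has the following properties.*

*(i) If $\Delta>0$, then $\mathcal R(T)\le(1+O(\varepsilon))\Psi(\Delta,T)+C_\varepsilon(N/\Delta)\log L$.*

*(ii) With probability at least $1-e^{-2L}$, we have $Q(t)\le B^3(N/\Delta+m\sqrt t+\sqrt{Nt})$ for all $t\le T$.*

*(iii) If it is stopped at a random time $\nu\le T$ with $Q(\nu)\le Q_0$, its regret is at most $O(\sqrt L)\,Q_0+\sqrt{NT}$.*

### 4.2 Necessity of Reward Biasing

In the *two-level instance*, rewards are Gaussian with variance $\sigma^2$. A uniformly random set of $m$ arms has mean $\Delta\le1$, and the other arms have mean $0$. Define

$$\alpha^*(t)=\frac{2\sigma^2}{\Delta}\log\Big(1+\frac{m\Delta^2t}{2\sigma^2N}\Big).$$

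**Theorem 2.** *Let $N\to\infty$ and $\lambda\to\lambda_0\in(0,\infty)$. Consider any policies with $\mathcal R(T)\le(1+o(1))\Psi(\Delta,T)$ on the two-level instance. Pick a suboptimal arm $i$ and a time $0\le t<T$ uniformly at random. Then*

$$p_i(t)+\frac{(1+o_P(1))\,\alpha^*(t)}{2N_i(t)}=\frac\Delta2 .$$

**Remark 2.** By Theorem 1, such policies exist for every $\lambda_0\ge\lambda_*$ within its range of horizons. Theorem 2 assumes nothing about their form. Whatever they compute, they must leave almost every suboptimal arm where its RBMLE index equals the midpoint of the two means. In the plane of pull count and total reward this is a straight line, whereas a level set of the usual UCB index is a parabola.

## 5. Related Work

**RBMLE and its index.** The method is due to Kumar and Becker (1982), and our starting point is Liu et al. (2020). The index (1) is also the inflated sample mean of Cowan and Katehakis (2015). They proved that each suboptimal arm almost surely costs about $\alpha(t)/2$, which is the idea in Lemma 1(i). Simchi-Levi et al. (2022) use a bonus of order $1/n$ to control the tail of the regret.

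Lemma 1(ii) is Lundberg's ruin inequality. Ruin and boundary-crossing arguments were applied to greedy policies by Bayati et al. (2020), Li et al. (2023) and Zhou et al. (2026). Straight boundaries are classical in the search for one good source among many when both distributions are known (Zigangirov, 1966; Lai et al., 2011). Here the means are arbitrary and unknown.

**Asymptotic and minimax optimality.** Anantharam et al. (1987) extended the theorem of Lai and Robbins (1985) to multiple plays. Komiyama et al. (2015) showed that Thompson sampling attains their bound. These results fix the instance and let $T\to\infty$. At the other end, Audibert et al. (2014) proved the bound $2\sqrt{2mNT}$ for rewards in $[0,1]$, even against an adversary.

**Finite horizons.** For a single play, Lai (1987) obtained the factor $\log(\Delta^2T)$ with a fixed number of arms. Ménard and Garivier (2017) and Lattimore (2018) combine asymptotic optimality with order-optimal worst-case regret. Garivier et al. (2019) describe the linear and logarithmic phases of regret, and our part (iii) uses their form of the change of measure. Garivier et al. (2016) show that knowing the gap divides the asymptotic two-armed constant by four, which contrasts with part (ii). None of these works gives a sharp formula across the transition between the phases.

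**Borrowed devices.** The tiers of Algorithm 2 follow the ranked bandits of Radlinski et al. (2008). Its last index is a variant of MOSS (Audibert and Bubeck, 2009). The pilot follows the empirical Bayes idea of Robbins (1951). Rule (2) is close in spirit to information-directed sampling (Russo and Van Roy, 2018), with discoveries in the role of information.

## 6. Concluding Remarks

With many plays, one closed formula gives the optimal regret as a function of the gap and the horizon, and one policy attains it without knowing either. At the critical scale, reward biasing both achieves the formula and is forced by it.

The results have three limits. They need many plays, so they do not cover the single-play experiments of Liu et al. (2020). The curve is the worst case for a given gap, and particular instances can be easier. Finally, the parameters were chosen to keep the proofs short. The threshold $N_0$ is enormous, and we make no claim about the practical performance of Algorithm 3.

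## References

- Anantharam, V., Varaiya, P., and Walrand, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control* 32.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Audibert, J.-Y., Bubeck, S., and Lugosi, G. (2014). Regret in online combinatorial optimization. *Math. Operations Research* 39.
- Bayati, M., Hamidi, N., Johari, R., and Khosravi, K. (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.
- Cowan, W. and Katehakis, M. N. (2015). Minimal-exploration allocation policies: asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865.
- Garivier, A., Kaufmann, E., and Lattimore, T. (2016). On explore-then-commit strategies. *NeurIPS*.
- Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Operations Research* 44.
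- Komiyama, J., Honda, J., and Nakagawa, H. (2015). Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. *ICML*.
- Kumar, P. R. and Becker, A. (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automatic Control* 27.
- Lai, L., Poor, H. V., Xin, Y., and Georgiadis, G. (2011). Quickest search over multiple sequences. *IEEE Trans. Information Theory* 57.
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- Lattimore, T. (2018). Refining the confidence level for optimistic bandit strategies. *JMLR* 19.
- Li, Z., Fan, W., and Hong, L. J. (2023). The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.
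- Liu, X., Hsieh, P.-C., Hung, Y.-H., Bhattacharya, A., and Kumar, P. R. (2020). Exploration through reward biasing: reward-biased maximum likelihood estimation for stochastic multi-armed bandits. *ICML*. arXiv:1907.01287.
- Ménard, P. and Garivier, A. (2017). A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*.
- Radlinski, F., Kleinberg, R., and Joachims, T. (2008). Learning diverse rankings with multi-armed bandits. *ICML*.
- Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.
- Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research* 66.
- Simchi-Levi, D., Zheng, Z., and Zhu, F. (2022). A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.
- Zhou, K., Li, M. L., and Wang, K. (2026). The greedy advantage in finite-horizon bandits. arXiv:2607.29375.
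- Zigangirov, K. S. (1966). On a problem in optimal scanning. *Theory of Probability and its Applications* 11.

# Appendix

Each separate set of statistics for an arm draws from its own independent sequence of rewards, which we call a *stack*. An event is *almost certain* if it fails with probability at most $N^{O(1)}e^{-3L}$. Such failures add $o(1)$ to the regret over $e^L$ rounds, so we work on these events without further comment.

In particular, the following holds almost certainly for every stack and every $n\le e^L$. The average of the first $n$ entries is within $\rho(n)$ of the mean, and the $n$th entry is within $3\sqrt L$ of it.

## A. Proof of Lemma 1

Part (i) rearranges $S_{n-1}+\alpha/2\ge(n-1)c$.

For (ii), let $\theta>c$. By the sub-Gaussian assumption, $\exp\{-2(\theta-c)(S_n-nc)\}$ is a nonnegative supermartingale that starts at $1$. It exceeds $e^{\alpha(\theta-c)}$ whenever $I(n)<c$. Ville's inequality gives the claim. $\square$

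## B. Proof of Proposition 1

**Proof Sketch.** Each epoch costs at most about $N\alpha$, so it suffices to count epochs. In each epoch a fraction of the targets is discovered. In the next one, either the final price is no lower and less surplus remains, or it is lower and the same work must be done with fewer slots. Both cases make the next epoch longer. The following lemma turns this into a count.

**Lemma 2.** *Let $a>0$ and $D\ge0$. Suppose that $r_j>0$ and $k_j\in(0,1]$ satisfy $r_j\ge k_jD/2$ for $1\le j\le\ell$, and*

$$k_{j+1}\le k_j-ar_j,\qquad r_{j+1}\le r_j(1-ar_j/k_j)\qquad(j<\ell).\tag{3}$$

*If $\frac a2\sum_{j\le\ell}1/r_j\le t$, then $a(\ell-1)\le\sup_{D'\ge D}\frac2{D'}\log(1+D'^2t/2)$.*

*Proof.* Put $u_1=1$, $g_j=a\max\{r_j/u_j,\,D/2\}$ and $u_{j+1}=u_j(1-g_j)$. Whenever $j<\ell$ and $g_j\le ar_j/k_j$, (3) gives $u_{j+1}>0$ and $r_{j+1}/u_{j+1}\le r_j/u_j$.

We check that $g_j\le ar_j/k_j$ always holds. Before the first index with $r_j/u_j<D/2$, we have $u_j=1-a\sum_{i<j}r_i\ge k_j$, so $g_j=ar_j/u_j\le ar_j/k_j$. From that index on, by induction, $r_j/u_j<D/2$ and $g_j=aD/2\le ar_j/k_j$.

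Hence $g_j$ is nonincreasing. If $\bar g$ is the mean of $g_1,\dots,g_\ell$, then $1/u_j\ge e^{g_1+\dots+g_{j-1}}\ge e^{(j-1)\bar g}$. Chebyshev's sum inequality and the arithmetic–harmonic mean inequality give

$$\sum_j\frac1{r_j}\ge a\sum_j\frac{e^{(j-1)\bar g}}{g_j}\ge\frac a{\bar g}\sum_je^{(j-1)\bar g}\ge\frac a{\bar g^2}\big(e^{(\ell-1)\bar g}-1\big).$$

Take $D'=2\bar g/a\ge D$ and rearrange. $\square$

**Localization.** For each arm, $\sum_n(2\rho(n)-h)_+\le72L/h$. So Step 1 stops within $72NLw/(hms)\le72\tau/w^3$ rounds after the initial pulls. The regret of each such round is at most $\sum_{i\in A_t}2\rho(N_i)$. By Cauchy–Schwarz the total is $O(\sqrt{mN\tau}/w)$. The initial pulls and the $n_1$ extra rounds cost $O(N+mhn_1)$, which is smaller.

Every arm outside $A_0$ has mean at most $z$. Raise to $z$ the mean of each locked arm that lies below $z$. Only arms with $\rho_i>h$ are affected, so the total increase is at most $\sum_{\rho_i>h}2\rho_i\le2ms/w$. After this change, some optimal set contains all locked arms.

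Locking therefore costs at most $2ms/w$ per round. It remains to compete with the best $k_1$ unlocked arms, and we may assume $k_1\ge1$. After the shift, unlocked means lie in $[-O(1),4h]$, and every reserve has mean at least $h$.

**Pilot.** Almost certainly, each arm has either $|Z_i-\theta_i|\le\eta$, or $Z_i=-\infty$ and $\theta_i<0$. A pilot arm that is pulled more than $n$ times has $\theta_i\ge-2\rho(n)$, so each pilot arm costs $O(hn_1)$. There are at most $2\zeta^4N$ pilot arms, and reserves are needed in at most $n_1$ rounds. So Step 2 costs $O(\zeta\sqrt{mN\tau})$.

Condition on the scores. By Hoeffding's inequality, for each $q\le k_1$ the number of pilot arms among the first $q$ in rank differs from $\zeta^4q$ by less than $\zeta^6m$. The targets thus form an initial segment of the ranking, of length between $k_1-3\zeta^2m$ and $k_1$.

**Units.** From here on we measure means, scores and prices in units of $s$, and rounds in units of $\tau$. Counts of arms and sums over arms are divided by $m$. Regret is then measured in units of $sm\tau=N/s=\sqrt{mN\tau}$. In these units,

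$$h\mapsto H=w^5,\qquad \eta\mapsto\zeta,\qquad N\alpha/2\mapsto\delta=w^{-7},\qquad \Psi(\Delta,t)\mapsto\tfrac2\Delta\log(1+\Delta^2t/2).$$

The hypotheses give $s\le\zeta^{10}$, $n_1s^2\le\zeta^{-3}$ and $n_1/\tau\le\zeta^{17}$.

Let $\mathcal U_j$ be the set of targets outside $F_j$, and put $X_j(c)=\sum_{i\in\mathcal U_j}(Z_i-c)_+$. Then $k_j-3\zeta^2\le|\mathcal U_j|\le k_j$. Integrating the pilot estimate over the level sets of the score gives $\hat X_j(c)=X_j(c)+O(\zeta)$ for all $c\ge0$. The best $k_1$ unlocked arms have total mean at most

$$\sum_{i\in F_j}\theta_i+k_jc+X_j(c)+O(\zeta).\tag{4}$$

Since $\hat X_j\le6H$, a completed epoch lasts at least $\delta/(6H)$. So there are $O(w^{12})$ epochs.

**Cost of an epoch.** In a round that uses reserves, all active arms are pulled. Each positive price therefore has at most $2n_1$ such rounds. There are fewer than $\zeta^{-2}$ prices, so these rounds have total length at most $2\zeta^{15}$ per epoch.

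Consider any moment of epoch $j$, with current price $c$. We claim that

$$\sum_{\text{pulls in free slots so far in the epoch}}(c-\theta_i)\le\delta+O(\zeta).\tag{5}$$

There are three kinds of pulls.

- For the pulls that feed the RBMLE index, sum Lemma 1(i) over the arms. Adding the noise of each arm's last pull turns the noise terms into a martingale with at most $m\tau$ sub-Gaussian increments. In the original units, the sum is thus almost certainly at most $N\alpha/2+O(N\sqrt L)+3\sqrt{Lm\tau}$. In the new units this is $\delta+O(\zeta)$.
- A survivor has $\theta_i\ge c-3\zeta$, so scoring pulls add $O(\zeta)$.
- Pulls of reserves add $O(H\zeta^{15})$ if $c>0$, and nothing positive if $c=0$.

This proves (5).

For a completed epoch, let $t_j\le1$ be its length and $c_j$ its last price, and put $r_j=\delta/t_j\ge\delta$. Rule (2) held in the last round and failed in the round before. The price moved by at most $\zeta$ between them, and $X_j$ is $1$-Lipschitz. Using also $X_j\le5Hk_j$, we get

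$$X_j(c_j)=r_j+O(\zeta),\qquad k_jt_j\ge\delta/(6H).\tag{6}$$

By (4), (5) and the stopping rule, every epoch has regret at most $2\delta+O(\zeta)$, whether or not it is completed.

**Discoveries.** Fix a price $c$ on the grid and put $x_i=(Z_i-c)_+\le5H$. Condition on the past and on the scores. The arms of $\mathcal U_j$ then survive at price $c+\zeta$ independently. By Lemma 1(ii), arm $i$ does so with probability at least

$$1-e^{-2\delta(x_i-2\zeta)_+}\ge a'x_i-4\delta\zeta,\qquad\text{where } a'=2\delta(1-5\delta H).$$

By Hoeffding's inequality, for all grid prices at once, the number of these survivors is at least $a'X_j(c)-O(\zeta)$. Likewise, the sum of their $x_i$ is at least

$$a'\sum_{i\in\mathcal U_j}x_i^2-O(\zeta)\ge a'X_j(c)^2/k_j-O(\zeta).$$

A completed epoch has $c_j<5H$, because $X_j(5H)=0$. It has therefore finished all the work at price $c_j+\zeta$. With (6), this gives

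$$k_{j+1}\le k_j-a'r_j+O(\zeta),\qquad X_{j+1}(c_j)\le r_j(1-a'r_j/k_j)+O(\zeta).\tag{7}$$

**Successive epochs.** Put $a=2\delta(1-1/w)$, so that $a'-a\ge\delta/w$. We show (3) for consecutive completed epochs. Replacing $a'$ by $a$ creates a slack of at least $\delta^3/w=w^{-22}$ in both inequalities. This absorbs the errors below, which are $O(w^{30}\zeta)$. The first inequality of (3) then follows from (7). For the second there are two cases.

- **Case 1: $c_{j+1}\ge c_j$.** Then $r_{j+1}\le X_{j+1}(c_j)+O(\zeta)$ by (6), and (7) applies.

- **Case 2: $c_{j+1}<c_j$.** Let $W_j(c)$ be the number of pulls needed, with the stacks of epoch $j$, to make all unlocked arms inactive at price $c$. In the original units it is a sum of at most $N$ independent terms in $[0,2n_1]$, and its law does not depend on $j$. Hoeffding's inequality gives $W_{j+1}(c)=W_j(c)+O(\zeta)$ for all grid prices. Accepted arms account for only $O(\zeta)$ of this work.

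  Epoch $j$ ended at the positive price $c_j$, so $k_jt_j\le W_j(c_j)+O(\zeta)$. Epoch $j+1$ went below that price, so $k_{j+1}t_{j+1}\ge k_jt_j-O(\zeta)$. By (6) and (7),

$$\frac{r_{j+1}}{r_j}=\frac{t_j}{t_{j+1}}\le\frac{k_{j+1}}{k_j}+O(\zeta H/\delta)\le1-\frac{a'r_j}{k_j}+O(\zeta H/\delta).$$

**The gap.** Let $D_0=\min\{\Delta,2H\}$ and $b=\max\{\theta_m,H\}$. At least $k_1$ unlocked arms have mean at least $b$, so every target has score at least $b-\zeta$.

If $c_j\le b-D_0/2$, it follows from (6) that $r_j\ge k_jD_0/2-O(\zeta)$.

Otherwise $c_j>0$, and $c_j-\theta_i\ge D_0/2$ for every suboptimal arm. All but $O(\zeta^{15})$ of the pulls in free slots go to suboptimal arms, since each arm is active for at most $2n_1$ pulls. So (5) gives $k_jt_jD_0/2\le\delta+O(\zeta)$.

In both cases $r_j\ge k_jD/2$, where $D=(1-1/w)D_0$.

**Conclusion.** Suppose that $\ell\ge1$ epochs are completed by time $t$. Then $\frac a2\sum_j1/r_j\le\sum_jt_j\le t$, and Lemma 2 gives

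$$a(\ell-1)\le\bar\Psi(D,t)\le\frac{\bar\Psi(D_0,t)}{1-1/w}\le\bar\Psi(\Delta,t)+O(1/w).$$

The last step uses $\bar\Psi\le2$ and $\bar\Psi(2H,t)=O(1/w)$. Step 3 has regret at most $(\ell+1)(2\delta+O(\zeta))$, including when $\ell=0$. This is at most $\bar\Psi(\Delta,t)+O(1/w)$. $\square$

## C. Proof of Proposition 2

**Proof Sketch.** Each upper tier reduces the number of undiscovered good arms by a factor $B$, at a cost of about $(2N/\Delta)\log B$. A tier can cost more only if the means of the arms it seeks vary substantially, and these extra costs telescope. The last tier supplies the remaining $\log_+(\lambda/m)$.

We return to the original units. Apply the maximal inequality on blocks of ratio $1+\varepsilon$. For a stack with mean $\theta$ and running averages $p_n$, this gives

$$\mathbb P\Big(\exists n\le e^L:\ \pm(p_n-\theta)>\sqrt{2u/n}\Big)\le\frac{3L}{\varepsilon}\,e^{-u/(1+\varepsilon)}.\tag{8}$$

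We use the following terms.

- The *overshoot* of a pull is the arm's index minus its mean. For a first pull, it is defined as the length of the range of possible means.
- An arm is *typical* for a tier if $|p_n-\theta|\le\varepsilon\sqrt{2\phi/n}$ for all $n\le e^L$. By (8), this fails with probability at most $L^{-10}$.
- An arm is *unlucky* for a tier $j<J$ if $p_n+\sqrt{2\phi/n}<\theta$ for some $n\le e^L$. By (8), this has probability at most $q/2$, where $q=B^{-1-\varepsilon}$.

At count $n\ge1$ the overshoot is at most $6\sqrt{L/n}$. Consequently,

$$\text{any }P\text{ pulls of one tier have total overshoot }O(\sqrt{LNP}).\tag{9}$$

We also use $J+1\le L$.

**Prices.** The set of arms available to tier $j$ depends only on the stacks of earlier tiers. By the Chernoff bound, the following is therefore almost certain for all $j<J$, all rounds and all $u$. Among the $u$ best available arms, at most $\max\{qu,B\}$ are unlucky. Note that $\max\{qm_j,B\}\le m_{j+1}/4$.

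In a given round, let $c_j$ be the smallest index played by tier $j$. Let $a_j(x)$ be the number of arms available to it with mean above $x$. Put $x_j=\theta_{m-m_j}$ for $j\ge1$, and $x_j=\infty$ for $j\le0$. We claim that for $j<J$,

$$c_j\ge x_{j+2}\ge\theta_m,\tag{10}$$

$$x\ge c_j\ \Longrightarrow\ a_j(x)\le m_j\ \text{ and }\ a_{j+1}(x)\le\max\{qa_j(x),B\}\le m_{j+1}/4.\tag{11}$$

For (10), the $m_j-m_{j+2}$ best available arms have means at least $x_{j+2}$, and at least $m_j-m_{j+1}$ of them are not unlucky. For (11), the tier plays every available arm with mean above $x$ that is not unlucky. If $a_j(x)\ge m_j$, there would be more such arms than it has slots.

**Decomposition.** The *list* of tier $j$ consists of its $m_j$ best available arms, all of which are optimal. An *outsider* is an arm that the tier plays from outside its list.

Suppose that tier $j<J$ plays $e$ outsiders. It leaves $m_{j+1}+e$ listed arms unplayed. The best $m_{j+1}$ of them form the next list, and we say that the other $e$ are *dropped*. Tier $J$ drops all the listed arms that it does not play.

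Within each tier, pair each dropped arm $i'$ with an outsider $i$. The regret of the round is the sum of the costs $\theta_{i'}-\theta_i$ over all pairs.

For $j<J$, a dropped arm has mean at most $x$ whenever $a_{j+1}(x)\le m_{j+1}$. By (11), its mean is at most $c_j$. So a pair costs at most the overshoot of its outsider.

In tier $J$, a pair costs at most this overshoot plus $Y_{i'}$, the positive part of the dropped arm's mean minus its index. The event $Y_{i'}>y$ requires a count $n\le9L/y^2$. Hence (8) gives, for each listed arm in round $t$,

$$\mathbb P(Y_{i'}>y)\le B^{-9}\min\{1,\,N/(ty^2)\}.\tag{12}$$

**Parts (ii) and (iii).** The total overshoot is $O(\sqrt L)\,Q$. Since $m_J\le2B^5$, (12) bounds the expected sum of the $Y_{i'}$ by $O(B^{-4}\sqrt{NT})$. This proves (iii).

For (ii), note that by (10) an upper tier pulls each suboptimal arm $O(L/\Delta^2)$ times. These pulls add $O(JN\sqrt L/\Delta)$ to $Q(t)$. Pulls of optimal arms by upper tiers add at most $2Jm\sqrt t$. Tier $J$ adds at most $2\sqrt{Nm_Jt}$.

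**Part (i): small terms.** Let $n_2=\lceil\sqrt B/\Delta^2\rceil$ and $\chi=6\sqrt{L/n_2}$. A pull is *young* if the tier's count is below $n_2$, and *mature* otherwise. A mature pull has overshoot at most $\chi$. There are at most $LNn_2$ young pulls.

The number of optimal arms that are available to a tier but unlisted equals the number of suboptimal arms played by earlier tiers. So in each round, a tier has no more outsiders than there are suboptimal arms played. The expected total number of pairs is thus at most $L\mathcal R(T)/\Delta$. Since $L^2\chi/\Delta=o(1)$, we may ignore an amount $L\chi$ in the cost of every pair.

Outsiders that are optimal arms now matter only through their young pulls. These have total overshoot $O(Lm\sqrt{Ln_2})\le N/\Delta$.

For any one suboptimal arm and tier, the overshoots of size at least $\Delta/2$ sum to $O(L/\Delta)$. Below we charge only overshoots of this size to suboptimal arms. So the atypical ones contribute at most $N/\Delta$ in expectation, and we need only consider typical suboptimal outsiders.

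**Part (i): upper tiers.** By (9), the tiers with $m_jT\le N/(B\Delta^2)$ cost at most $N/\Delta$ in total. The number of other upper tiers is at most

$$2+\frac{\min\{\log m,\ \log_+(2\lambda)\}}{\log B}.\tag{13}$$

Suppose that a tier $l\ge1$ makes more than $m_l/4$ mature pulls in a round. By (11), one of them is of an arm with mean at most $c_{l-1}$. Hence

$$c_l\le c_{l-1}+\chi.\tag{14}$$

Let $r=\lceil2/\varepsilon\rceil$ and $r<j<J$. Call a round *calm for $j$* if the tiers before $j$ make at most $m_{j-1}/4$ young pulls in it. Tier $j$ makes $O(LNn_2/B)$ pulls in rounds that are not calm. By (9), such pulls cost at most $N/\Delta$ over all tiers.

In a calm round, tiers $0,\dots,j-r$ make at least $m-m_{j-r}$ mature pulls. One of these tiers therefore has price at most $x_{j-r}+\chi$. By (14), we get $c_l\le x:=x_{j-r}+L\chi$ for $j-r\le l<j$. Applying (11) $r$ times gives

$$a_{j+1}(x)\le a_j(x)\le\max\{q^rm_{j-r},B\}\le m_{j+1}.$$

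So in a calm round, after ignoring $L\chi$, an outsider $i$ of tier $j$ costs at most $x_{j-r}-\theta_i$.

Now take any $j<J$ and a typical suboptimal arm $i$, and put $d=x_{j+2}-\theta_i\ge\Delta$. By (10), tier $j$ pulls this arm at most $1+2(1+\varepsilon)^2\phi/d^2$ times, with total overshoot $O(\phi/d)$. Let $g_j=1/(x_j-\theta_{m+1})$. This sequence is nondecreasing and lies in $[0,1/\Delta]$.

- **Case 1: $g_{j+2}\le(1+\varepsilon)g_{j-r}$.** Then $j>r$ and $x_{j-r}-\theta_i\le(1+\varepsilon)d$. The calm rounds of the tier cost at most $(1+O(\varepsilon))\,2N\phi/\Delta$.

- **Case 2: $g_{j+2}>(1+\varepsilon)g_{j-r}$.** The tier costs $O(N\phi\,g_{j+2})$, which is $O(N\phi/\varepsilon)\,(g_{j+2}-g_{j-r})$. Over all such tiers, this telescopes to $O(rN\phi/(\varepsilon\Delta))$.

By (13), the upper tiers cost at most

$$(1+O(\varepsilon))\frac{2N}\Delta\min\{\log m,\ \log_+(2\lambda)\}+O\Big(\frac{N\phi}{\varepsilon^2\Delta}\Big).\tag{15}$$

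**Part (i): the last tier.** For a suboptimal outsider $i$, now put $d=\theta_m-\theta_i$. If its overshoot is below $(1-\varepsilon)d$, then its pair costs at most $Y_{i'}/\varepsilon$. So it suffices to bound the sum of the $Y_{i'}/\varepsilon$, and the overshoots of size at least $(1-\varepsilon)d$.

Values $Y_{i'}\le\chi$ may be ignored. By (12), the others contribute $O(B^{-4}LN/(\varepsilon\chi))\le N/\Delta$ in expectation.

Put $G(t,d)=10\phi+(1+\varepsilon)\log_+(td^2/N)$. Then $G(t,d)/d$ is decreasing in $d$, and

$$f(t,n)\le G(t,d)+2\log_+\frac1{nd^2}.$$

Up to time $t$, a typical arm therefore has at most $(1+O(\varepsilon))\,2G(t,d)/d^2$ overshoots of size at least $(1-\varepsilon)d$. Their sum is $O(G(t,d)/d)$. Up to $t_0=BN/\Delta^2$, this sum is $O(\phi/\Delta)$.

Let $t>t_0$. Since $LNn_2=o(t_0)$, some round $t'\in[t/2,t]$ has no young pull. Some arm played in that round has mean at most $\theta_m$, so (14) gives $c_J\le\theta_m+L\chi$. By (10), no upper tier plays a suboptimal arm in round $t'$.

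Hence every suboptimal arm has last-tier index at most $\theta_m+L\chi$ in round $t'$. For a typical arm whose count is then $n'$, this means $\sqrt{2f(t',n')/n'}\le(1+O(\varepsilon))d$. At time $t$ its count $n$ is at least $n'$, and $f(t,n)\le f(t',n')+2$. Its overshoot is thus at most $(1+O(\varepsilon))d$.

It follows that the last tier costs at most

$$(1+O(\varepsilon))\frac{2N}\Delta\log_+\frac{2\lambda}m+O\Big(\frac{N\phi}\Delta\Big).\tag{16}$$

The logarithms in (15) and (16) add up to $\log_+(2\lambda)$. This proves (i). $\square$

## D. Proof of Theorem 1(i)

We prove the bound $(1+O(\varepsilon))\bar\Psi$ for Algorithm 3, which suffices after shrinking $\varepsilon$. Fix $V$, and hence $M\ge B^4$. The choice of $\gamma$ ensures the hypotheses of both propositions in every block that starts by time $T$. We derive two bounds.

**First bound.** Let $\Delta>0$, and let $\lambda_k$ be the value of $\lambda$ at horizon $\tau_k$. Then $\sqrt{mN\tau_k}=(N/\Delta)\sqrt{2\lambda_k}$. By Proposition 2(ii), outside a negligible event, Algorithm 1 is called only in blocks with $\lambda_k\le M^6$.

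At most seven blocks have $1\le\lambda_k\le M^6$, and the bounds for earlier blocks decrease geometrically. By Proposition 1, these calls cost $O((N/\Delta)\log M)$ in total. Adding Proposition 2(i) gives

$$\mathcal R(T)\le(1+O(\varepsilon))\Psi(\Delta,T)+O\Big(\frac N\Delta\log M\Big).\tag{17}$$

**Second bound.** Let $T$ lie in block $k$. Then $k\ge1$ and $\tau_k\le2MT$. Since $Q\le\sqrt{mN\tau_k}/M^2+m$, Proposition 2(iii) bounds the cost of Algorithm 2 by $O(\sqrt{mNT}/M)$. Applying Proposition 1 in each block gives, for each value of $U$,

$$\mathcal R(T)\le\bar\Psi(\Delta,T)+\bar\Psi(\Delta,\tau_{k-1})+O\big(\sqrt{mNT/M}\big).\tag{18}$$

We now distinguish three cases.

- **Case 1: $\log(1+\lambda)\le\varepsilon\log M$.** Here $\sqrt{mNT}=O(M^{\varepsilon/2})\,\bar\Psi(\Delta,T)$, so the last term of (18) is $o(\bar\Psi(\Delta,T))$. With probability at least $1-3\varepsilon$ over $U$, we have $\tau_{k-1}\le M^{-2\varepsilon}T$, and then the middle term is $o(\bar\Psi(\Delta,T))$ too. It is never larger than $\bar\Psi(\Delta,T)$. So the regret is at most $(1+O(\varepsilon))\bar\Psi(\Delta,T)$.

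- **Case 2: $\log(1+\lambda)>\varepsilon^{-1}\log M$.** Then (17) gives $(1+O(\varepsilon))\Psi(\Delta,T)$.

- **Case 3: otherwise.** Then (17) gives $O(\Psi(\Delta,T)/\varepsilon)$. This case occurs for at most one value of $V$, and so with probability at most $\varepsilon^2$.

Averaging over $V$ completes the proof. $\square$

## E. Proof of Theorem 1(ii) and (iii)

**Part (ii).** Take the two-level instance with random good set $S$, and let $\iota$ be a uniform arm outside $S$. Put $v_t=\mathbb E|A_t\setminus S|$, so that $\mathcal R(T)=\Delta\sum_{t\le T}v_t$.

Fix a round $t$. Let $\mathcal H$ consist of the earlier history and $A_t$. Let $\Lambda_i$ be the likelihood ratio of mean $\Delta$ against mean $0$ for the earlier rewards of arm $i$. Then $\mathbb E\Lambda_\iota=1$, and

$$y_t:=-\mathbb E\log\Lambda_\iota=\frac{\Delta^2}{2(N-m)}\sum_{t'<t}v_{t'}.$$

Let $e_k$ be the $k$th elementary symmetric polynomial, and let $\Lambda_{-i}$ omit the $i$th coordinate of $\Lambda$. Put

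$$\pi_i^{(k)}=\frac{\Lambda_i\,e_{k-1}(\Lambda_{-i})}{e_k(\Lambda)}.$$

Then $\sum_i\pi_i^{(k)}=k$ and $\pi_i^{(m)}=\mathbb P(i\in S\mid\mathcal H)$. The odds of $\pi_i^{(k)}$ equal $\Lambda_ie_{k-1}(\Lambda_{-i})/e_k(\Lambda_{-i})$. Newton's inequality $e_k^2\ge e_{k-1}e_{k+1}$ therefore gives $\pi_i^{(m+1)}\ge\pi_i^{(m)}$ for all $i$. Consequently,

$$\frac1{m+1}\sum_{i\notin A_t}\pi_i^{(m+1)}\le G_t:=\frac{1+\sum_{i\notin A_t}\pi_i^{(m)}}{m+1},\qquad\text{and}\qquad \mathbb EG_t=\frac{v_t+1}{m+1}.$$

As a function of $i$, the product $(1-\pi_i^{(m)})\Lambda_i$ is proportional to $\pi_i^{(m+1)}$. Hence

$$\mathbb E[\Lambda_\iota\mathbf 1\{\iota\notin A_t\}\mid\mathcal H]\le G_t\,\mathbb E[\Lambda_\iota\mid\mathcal H].$$

Define $W_t=\Lambda_\iota/G_t$ if $\iota\notin A_t$, and $W_t=\Lambda_\iota/(N^2G_t)$ otherwise. Since $G_t\ge1/N$, we have $\mathbb EW_t\le1+1/N$. Also $\mathbb P(\iota\in A_t)\le m/(N-m)$. Two applications of Jensen's inequality give

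$$y_t+\log\mathbb EG_t\ \ge\ y_t+\mathbb E\log G_t\ \ge\ -\xi,\qquad\text{where } \xi=\frac1N+\frac{2m\log N}{N-m}=o(1).\tag{19}$$

Put $\lambda'=\lambda N/(N-m)$. Since $y_{t+1}-y_t=\lambda'v_t/(mT)$, (19) gives

$$e^{y_{t+1}}-e^{y_t}\ge\frac{\lambda'}T\Big(e^{y_t}\,\mathbb EG_t-\frac{e^{y_t}}m\Big)\ge\frac{\lambda'}T\Big(e^{-\xi}-\frac{e^{y_{T+1}}}m\Big).\tag{20}$$

Summing over $t\le T$ and rearranging,

$$\mathcal R(T)=\frac{2(N-m)}\Delta\,y_{T+1}\ge\frac{2(N-m)}\Delta\log\frac{1+\lambda'e^{-\xi}}{1+\lambda'/m}.$$

By concavity, $\log(1+\lambda'e^{-\xi})\ge e^{-\xi}\log(1+\lambda)$. For $\lambda\le m$,

$$\log(1+\lambda'/m)\le\frac{2\lambda}m\le\frac{2\log(1+\lambda)}{\log(1+m)}.$$

The regret averaged over $S$ is thus at least $(1-o(1))\Psi(\Delta,T)$, and so is the regret for some $S$.

**Part (iii).** Take Gaussian arms in uniformly random order. Give $m-1$ of them mean $(1+\varepsilon)\Delta$, one of them mean $\Delta$, and the rest mean $0$. The gap is $\Delta$.

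Form an alternative by raising a uniformly chosen zero-mean arm $\iota$ to $(1+\varepsilon)\Delta$. Its gap is $\varepsilon\Delta$. Given the alternative instance and the history, $\iota$ is uniform among the $m$ optimal arms. So under the alternative, the probability that $\iota$ is unplayed in a uniformly random round is at most

$$u=\frac{K\bar\Psi(\varepsilon\Delta,T)}{m\varepsilon\Delta T}\le\frac{K\log(1+\lambda)}{\varepsilon^2\lambda}.$$

Under the original instance, this probability is at least $1-m/(N-m)$. The data processing inequality gives

$$\frac{(1+\varepsilon)^2\Delta^2}2\,\mathbb EN_\iota(T)\ge\Big(1-\frac m{N-m}\Big)\log\frac1u-\log2\ge(1-o(1))\log(1+\lambda),$$

where the last step uses $\lambda>m\to\infty$. Since $\mathcal R(T)\ge\Delta(N-m)\,\mathbb EN_\iota(T)$, the claim follows after shrinking $\varepsilon$. $\square$

## F. Proof of Theorem 2

We show that both applications of Jensen's inequality in (19) must be nearly tight. The hypothesis says that $e^{y_{T+1}}\le1+\lambda+o(1)$.

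By (20), each increment of $e^{y_t}$ is at least $(\lambda-o(1))/T$, while the increments sum to at most $\lambda+o(1)$. Hence, uniformly in $t$,

$$e^{y_t}=1+\lambda(t-1)/T+o(1).\tag{21}$$

Now let $t$ be uniform on $\{1,\dots,T\}$, and put $G'=e^{y_t}G_t$. The first inequality of (20) gives $\mathbb EG'\le1+o(1)$. From (19) we have $\mathbb E\log G'\ge-o(1)$. Also

$$\mathbb EW_t\le1+o(1),\qquad \mathbb E\log W_t=-\mathbb E\log G'-o(1)\ge-\log\mathbb EG'-o(1)\ge-o(1).$$

The function $x-1-\log x$ is nonnegative, and it is bounded away from zero outside any neighborhood of $1$. Its expectation tends to zero at both $G'$ and $W_t$. So both converge to $1$ in probability.

With probability tending to one, $\iota\notin A_t$, and then $\Lambda_\iota e^{y_t}=W_tG'$. By (21),

$$\Delta\,N_\iota(t-1)\Big(\frac\Delta2-p_\iota(t-1)\Big)=-\log\Lambda_\iota=\log\Big(1+\frac{\lambda(t-1)}T\Big)+o_P(1).$$

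The logarithm on the right equals $\Delta\,\alpha^*(t-1)/2$, and it is bounded away from zero in probability. Dividing by $\Delta N_\iota(t-1)$ proves the theorem. $\square$
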